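# On Almost Sure Stabilization by Constant Gains and Moment Matching for Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost sure stabilization of linear Itô systems, driven by one Brownian motion, by constant linear state feedback. For generic coefficients, in every dimension and already with one input, we prove that the top Lyapunov exponent of the closed loop can be made smaller than any prescribed number. This fails for the mean-square decay rate. Genericity is not needed if the diffusion pair is controllable and one input direction acts on the drift alone. By duality, the moment matching family of Scarciotti and Teel contains models with arbitrarily fast transients whenever the diffusion matrix and the output of the signal generator form an observable pair. An example shows that joint observability through the drift and the diffusion is not enough.

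## I. Introduction

Much of linear control rests on Wonham's theorem that a constant gain can give a controllable system any decay rate [1]. In model reduction by moment matching [2], the dual statement guarantees that some model in the matching family converges to the prescribed steady state. Scarciotti and Teel [3] extended moment matching to Itô systems, with convergence required almost surely. Their models have two free gains, and the existence of stabilizing values is asserted without proof after [3, Corollary 1]. Almost surely stabilizing gains are also a hypothesis in stochastic output regulation [4]. Both theories thus need a counterpart of Wonham's theorem for the top Lyapunov exponent.

The existing theory of constant gains is mostly in mean square. It includes Riccati conditions [5], [6], spectral and Hautus-type criteria [7]–[9], and conditions for an arbitrary mean-square decay rate [10]. These results cannot give arbitrary rates for a generic single-input system, because its mean-square rate is bounded (Remark 1). It is well known that noise can improve almost sure stability [11]–[13], but in [12], [13] the designer chooses the noise matrices. Sufficient conditions of Lyapunov type for almost sure stabilization are given in [14]. Arbitrary almost sure rates are obtained in [15] for a different class, randomly switched systems. We know of no general existence theorem for constant gains when the Itô system is given and has few inputs.

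We prove that, with one Brownian motion, a constant gain achieves any almost sure decay rate in each of the following cases.

- The diffusion pair is controllable and one input direction acts only on the drift (Theorem 1).
- The coefficients lie outside a proper algebraic set (Theorem 2, the main result). One input suffices. In odd dimension, the nonvanishing of $n+1$ explicit determinants is enough.
- The input does not enter the diffusion and the other coefficients are generic (Corollary 2).

We then obtain stable moment matching models under an observability condition on the diffusion of the generator (Theorem 3).

The gains are built by sending the eigenvalues of the closed-loop diffusion matrix to infinity one at a time. Nested high gains are classical [16], as is the polynomial model in which we compute [17]. In the generic case the fast modes turn out to be of two alternating kinds. The first is stabilized by the Itô correction, whatever the sign of its eigenvalue. The second is dominated by the drift, and we stabilize it by spending the free sign of the next mode. In even dimension one mode is left over. It is handled by an exact planar computation and by counting solutions of polynomial equations modulo two.

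Section II states the problem and Section III develops the high-gain limits. Section IV proves the stabilization theorems, Section V applies them to moment matching, and Section VI lists what remains open. Two technical proofs are in the Appendix.

**Notation.** $W_t$ is a scalar Brownian motion, and stochastic equations are in Itô form. $\mathcal P$ is the space of real polynomials in $s$, and $\mathcal P_d$ consists of those of degree at most $d$. The coefficient of $s^d$ in $h$ is $[s^d]h$, and $\mathrm{ev}_\mu(h)=h(\mu)$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the data.

## II. Problem formulation

Let $\Phi_t$ be the fundamental matrix of $dx=Ax\,dt+Fx\,dW$. Its top Lyapunov exponent, or simply its *exponent*, is the almost sure limit [18]
$$
\lambda(A,F)=\lim_{t\to\infty}\frac1t\log\|\Phi_t\|=\inf_{T>0}\frac1T\,\mathbb E\log\|\Phi_T\|. \tag{1}
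$$
We set $\lambda=-\infty$ in dimension zero. In dimension one, $\lambda=A-F^2/2$. The exponent does not depend on the coordinates, and it has three further properties.

- It is upper semicontinuous in $(A,F)$, by (1) and the $L^2$-continuity of $\Phi_T$.
- $\lambda(\rho^2A,\rho F)=\rho^2\lambda(A,F)$, by Brownian scaling.
- $\lambda(A^\top,F^\top)=\lambda(A,F)$. Indeed, $\Phi_T$ is a limit of Euler products of independent, identically distributed factors, and transposition reverses their order.

Consider the system
$$
dx_t=(Ax_t+Bu_t)\,dt+(Fx_t+Gu_t)\,dW_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{2}
$$

**Definition 1.** System (2) is *rapidly stabilizable* if
$$
\inf_{K\in\mathbb R^{m\times n}}\lambda(A+BK,F+GK)=-\infty .
$$

**Problem 1.** Find conditions under which (2) is rapidly stabilizable.

Neither mean-square theory nor the natural rank condition solves this problem.

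**Remark 1.** Suppose that $G$ is injective. Completing the square in $u$ gives
$$
2x^\top(Ax+Bu)+|Fx+Gu|^2\ge -C|x|^2 .
$$
Hence $\mathbb E|x_t|^2\ge e^{-Ct}|x_0|^2$, with $C$ independent of $K$. Adding a large multiple of $I$ to $A$ produces open sets of systems that no gain stabilizes in mean square.

**Example 1.** Let $dx_1=u\,dW$ and $dx_2=u\,dt$. The vectors $B$ and $G$ span the state space. Nevertheless, every point of $\ker K\neq\{0\}$ is an equilibrium of the closed loop.

## III. High-gain limits of stochastic systems

### A. One fast variable

Consider a sequence of equations, with the index suppressed and $\varepsilon$ scalar:
$$
\begin{aligned}
dz&=(\hat Az+v\varepsilon)\,dt+(\hat Fz+f\varepsilon)\,dW,\\
d\varepsilon&=(qz+l\varepsilon)\,dt+(rz+g\varepsilon)\,dW .
\end{aligned} \tag{3}
$$

**Lemma 1.** Suppose that $(\hat A,\hat F)\to(A_0,F_0)$, that $f=O(1)$, and that one of the following holds.

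1. $|g|\to\infty$, $r=0$, $q=O(1)$, and $v,l=O(|g|)$.
2. $l\to-\infty$, $g^2\le|l|$, $q=O(|l|^{1/2})$, and $v,r=O(1)$.

Then the upper limit of the exponents of (3) is at most $\lambda(A_0,F_0)$.

The proof is in Appendix A.

### B. Polynomial description of the closed loop

For a monic $P$, let $V_P$ be the space of linear functionals on $\mathcal P$ that vanish on all multiples of $P$. It has dimension $\deg P$. Define $F_P$ on $V_P$ by $(F_P\varphi)(h)=\varphi(sh)$.

**Definition 2.** Let $H\subset\mathcal P$ be a finite-dimensional subspace and let $a:H\to\mathcal P$ be linear. A *realization of $(H,a)$ on $P$* is a linear Itô equation on $V_P$, with diffusion matrix $F_P$, such that
$$
d\varphi(h)=\varphi(a(h))\,dt+\varphi(sh)\,dW\qquad\text{for all }h\in H. \tag{4}
$$
We call $P$ *regular for $H$* if it divides no nonzero element of $H$.

If $P$ is regular, the restriction map $V_P\to H^*$ is onto, so realizations exist. If also $\deg P=\dim H$, the realization is unique, and we write $\lambda(H,P)$ for its exponent.

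In each degree $j\ge\dim H$, the regular polynomials form an open dense set. Indeed, regularity is the nonvanishing of some minor that is polynomial in the coefficients of $P$. It holds for suitable distinct real roots, because evaluations span $H^*$.

In the coordinates $\varphi(1),\dots,\varphi(s^{j-1})$, condition (4) is a linear system of full row rank for the drift matrix, and it depends continuously on $P$. By upper semicontinuity, a realization with exponent below a given level therefore persists under small perturbations of a regular $P$.

Now let $m=1$ and let $(F,G)$ be controllable. Choose the row vector $c$ with $cF^iG=0$ for $i<n-1$ and $cF^{n-1}G=1$. The map $h\mapsto c\,h(F)$ is a bijection from $\mathcal P_{n-1}$ onto the row vectors. Let $\chi$ be the characteristic polynomial of $F$, and define $a:\mathcal P_{n-1}\to\mathcal P_n$ by
$$
a(h)=\bar a(h)+\big(c\,h(F)B\big)\chi,\qquad c\,\bar a(h)(F)=c\,h(F)A,\quad \bar a(h)\in\mathcal P_{n-1}. \tag{5}
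$$

**Lemma 2.** For every monic $P$ of degree $n$, the feedback $u=-cP(F)x$ turns (2) into the realization of $(\mathcal P_{n-1},a)$ on $P$.

*Proof:* Identify $x$ with the $\varphi\in V_P$ for which $\varphi(h)=c\,h(F)x$ on $\mathcal P_{n-1}$. Then $\varphi(\chi)=\varphi(\chi-P)=u$. Hence $\varphi(p)=c\,p(F)x+([s^n]p)\,u$ for $p\in\mathcal P_n$. This gives $\varphi(a(h))=c\,h(F)(Ax+Bu)$ and $\varphi(sh)=c\,h(F)(Fx+Gu)$. □

The next lemma describes what happens when one root of $P$ tends to infinity.

**Lemma 3.** Let $H'$ be a hyperplane of $H$, and let $P'$ be regular for $H'$, with $\deg P'=\dim H'$. Let $h_*$ be the unique monic element of $H$ divisible by $P'$, and put $D=\deg h_*$. Suppose that one of the following holds.

1. $H'\subset\mathcal P_{D-1}$ and $a(H)\subset\mathcal P_{D+1}$.
2. $H'\subset\mathcal P_D$, $a(H')\subset\mathcal P_{D+1}$, and $a(h_*)$ has degree $D+2$ and leading coefficient $\theta\le-2$.

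Then $P=(s-\mu)P'$ is regular for $H$ when $|\mu|$ is large, and
$$
\limsup_{|\mu|\to\infty}\lambda(H,P)\le\lambda(H',P').
$$

*Proof:* For large $|\mu|$ we have $h_*(\mu)\ne0$, which gives regularity. Write $\varphi=\varphi'+\xi\,\mathrm{ev}_\mu$ with $\varphi'\in V_{P'}$. In this decomposition $F_P=F_{P'}\oplus\mu$. The variable $\eta=\varphi(h_*)=\xi h_*(\mu)$ satisfies
$$
d\eta=\big(\varphi'(a(h_*))+l_\mu\eta\big)dt+\mu\eta\,dW,\qquad l_\mu=\frac{a(h_*)(\mu)}{h_*(\mu)}. \tag{6}
$$

In case 1, $l_\mu=O(\mu)$. For $h\in H'$ we have $\varphi'(h)=\varphi(h)-\eta\,h(\mu)/h_*(\mu)$, and the ratio is $O(1/\mu)$. By (4) and (6),
$$
d\varphi'(h)=\big(\varphi'(a(h))+O(1/\mu)\varphi'+O(\mu)\eta\big)dt+\varphi'(sh)\,dW .
$$
Lemma 1(1) applies with $z=\varphi'$ and $\varepsilon=\eta$.

In case 2, put $\varepsilon=\mu\eta$, and let $z\in V_{P'}$ agree with $\varphi$ on $H'$. Then $\xi=O(\mu^{-D-1})\varepsilon$ and $z=\varphi'+O(1/\mu)\varepsilon$. For $h\in H'$,
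$$
\begin{aligned}
dz(h)&=\big(z(a(h))+O(1)\varepsilon\big)dt+\big(z(sh)+O(1)\varepsilon\big)dW,\\
d\varepsilon&=\big(O(\mu)z+(\theta\mu^2+O(\mu))\varepsilon\big)dt+\mu\varepsilon\,dW .
\end{aligned}
$$
Lemma 1(2) applies. □

### C. Planar systems

The next lemma treats two fast variables at once, with no sign condition. The exponent is computed by Khasminskii's angular method [11]; see [19] for related explicit formulas.

**Lemma 4.** For each $\theta\in\mathbb R$ there exist $k_1\ne0$ and $k_2$ with the following property. Consider systems, indexed by $\rho\to\infty$, of the form
$$
\begin{aligned}
dx&=\ell_1(x,y,u)\,dt+(u+\ell_2(x,y))\,dW,\\
dy&=(\theta_\rho u+\ell_3(x,y))\,dt+(x+\ell_4(y))\,dW,
\end{aligned} \tag{7}
$$
where the $\ell_i$ are linear forms with bounded coefficients and $\theta_\rho\to\theta$. Under the feedback $u=\rho^2(k_1+o(1))y+\rho k_2x$, the exponent tends to $-\infty$.

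*Proof:* Replace $y$ by $\rho y$, then divide the drift by $\rho^2$ and the diffusion by $\rho$. The coefficients converge to those of
$$
dx=u\,dW,\qquad dy=\theta u\,dt+x\,dW,\qquad u=k_1y+k_2x. \tag{8}
$$
By scaling and upper semicontinuity, it suffices to make the exponent of (8) negative.

Let $\theta\le0$. Equation (8) is the realization on $P=s^2-k_2s-k_1$ of $H=\mathcal P_1$, with $a(1)=\theta s^2$ and $a(s)=0$. We have $\lambda(\mathcal P_0,s-1)=\theta-\frac12<0$. By Lemma 3(1), $P=(s-\mu)(s-1)$ works for large $\mu$.

Let $\theta>0$. Choose $\alpha\in(0,\pi/2]$ with $\sin^2\alpha=\min(\theta/2,1)$, and set $k_1=-1$, $k_2=2\cos\alpha$. The complex coordinate $\zeta=u-e^{-i\alpha}x$ satisfies
$$
d\zeta=-\theta u\,dt+e^{i\alpha}\zeta\,dW,\qquad u=\frac{\operatorname{Im}(e^{i\alpha}\zeta)}{\sin\alpha}.
$$
With $\psi=2\arg\zeta+\alpha$, Itô's formula gives
$$
\begin{aligned}
d\log|\zeta|&=-\Big(\frac{\cos2\alpha+\theta}{2}+\frac{\theta\sin\psi}{2\sin\alpha}\Big)dt+\cos\alpha\,dW,\\
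d\psi&=\Big(\cot\alpha\,(\theta-2\sin^2\alpha)-\frac{\theta\cos\psi}{\sin\alpha}\Big)dt+2\sin\alpha\,dW .
\end{aligned}
$$
Our choice of $\alpha$ cancels the constant drift of $\psi$. Thus $\psi$ is an ergodic diffusion on the circle, with invariant density proportional to $e^{-z\sin\psi}$, where $z=\theta/(2\sin^3\alpha)$. The mean of $-\sin\psi$ is the ratio of modified Bessel functions $R(z)=I_1(z)/I_0(z)$. The exponent is therefore
$$
\frac{R(z)}z-\frac12\quad\text{if }\theta\le2,\qquad\qquad \frac12-z+zR(z)\quad\text{if }\theta\ge2,
$$
where $z=\theta/2\ge1$ in the second case.

Comparing power series gives $R(z)<z/2$, so the first expression is negative. For the second, let $b(z)=1-1/(2z)$. We have $R(1)<b(1)$ and $R'=1-R/z-R^2$. At a first point where $R=b$, we would have $R'=1/(4z^2)<1/(2z^2)=b'$, which is impossible. Hence $R<b$ on $[1,\infty)$, and the second expression is negative. □

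## IV. Stabilization by constant gains

### A. Systems with an input acting only on the drift

We begin with the case in which one equation in (4) is left free.

**Proposition 1.** Let $\dim H=j-1$ and let $a:H\to\mathcal P$ be any linear map. For every $\beta$ there exist a regular $P$ of degree $j$ and a realization on $P$ with exponent less than $-\beta$.

*Proof:* We use induction on $j$. For $j=1$ the scalar drift is unconstrained.

Let $j\ge2$, and let $d_h$ and $d_a$ be the largest degrees occurring in $H$ and $a(H)$. Define a nonzero functional on $H$ by
$$
\ell(h)=[s^{d_h}]h\ \text{ if }d_a\le d_h+1,\qquad \ell(h)=[s^{d_a}]a(h)\ \text{ otherwise}.
$$
By induction, $(\ker\ell,a)$ has a realization with exponent less than $-\beta$ on a regular $P'$ of degree $j-1$. After a perturbation, $P'$ is also regular for $H$. The realization then reads
$$
dz(h)=\big(z(a(h))+\ell(h)k(z)\big)dt+z(sh)\,dW,\qquad h\in H, \tag{9}
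$$
for some linear functional $k$ on $V_{P'}$.

The polynomial $P=(s-\mu)P'$ is regular for $H$. For large $\mu$, write $\varphi=\varphi'+\xi\,\mathrm{ev}_\mu$. In a realization of $(H,a)$ on $P$ the drift of $\xi$ may be chosen freely, and (4) then determines the drift of $\varphi'$.

Suppose $d_a\le d_h+1$. Put $\varepsilon=\mu^{d_h}\xi$ and choose $d\varepsilon=-k(\varphi')\,dt+\mu\varepsilon\,dW$. Then
$$
d\varphi'(h)=\big(\varphi'(a(h))+\mu^{-d_h}h(\mu)\,k(\varphi')+O(\mu)\varepsilon\big)dt+\varphi'(sh)\,dW .
$$
Lemma 1(1) applies as $\mu\to\infty$, with limit (9).

Suppose $d_a\ge d_h+2$. Put $\varepsilon=\mu^{d_a}\xi$, and let $z\in V_{P'}$ agree with $\varphi$ on $H$. As $\mu\to\infty$,
$$
dz(h)=\big(z(a(h))+(\ell(h)+o(1))\varepsilon\big)dt+\big(z(sh)+o(1)\varepsilon\big)dW .
$$
Substituting $\varepsilon=k(z)$ gives an equation whose coefficients tend to those of (9). Fix $\mu$ so that its exponent is less than $-\beta$. Now give $\varepsilon$ the drift $-\Lambda(\varepsilon-k(z))$, and apply Lemma 1(2) to the fast variable $\varepsilon-k(z)$ as $\Lambda\to\infty$. □

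**Theorem 1.** Suppose that $(F,G)$ is controllable and that some $u_0\in\mathbb R^m$ satisfies $Gu_0=0$ and $Bu_0\neq0$. Then (2) is rapidly stabilizable, for every $A$.

*Proof:* By Heymann's lemma [20], there exist $K_0$ and $u_1$ such that $(F+GK_0,Gu_1)$ is controllable. Apply $K_0$, and use Lemma 2 for the input direction $u_1$. We keep the notation $A,F$ for the new matrices.

Feedback along $u_0$ adds to the drift an arbitrary matrix with range in $\operatorname{span}(Bu_0)$. These are exactly the changes of drift that preserve (4) on the hyperplane
$$
H=\{h\in\mathcal P_{n-1}: c\,h(F)Bu_0=0\}.
$$
Every realization of $(H,a)$ on a polynomial of degree $n$ is therefore a closed loop, and Proposition 1 applies. □

**Corollary 1.** If $(F,G)$ is controllable, then for all $A,B$ any almost sure decay rate is achieved by a linear time-invariant compensator of order one that has access to $x_t$ and $W_t$.

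*Proof:* Append the state $d\xi=v_0\,dt+v_1\,dW$, with new inputs $v_0,v_1$, and apply Theorem 1. □

### B. Generic systems

We now remove the additional input. For $m=1$ we use the following condition.

**Assumption 1.** For each $r=0,\dots,n$, the first $r$ vectors of the list $G,FG,F^2G,\dots$ and the first $n-r$ vectors of the list $B,AG,AFG,AF^2G,\dots$ together form a basis of $\mathbb R^n$.

Assumption 1 is generic. Indeed, for a controllable pair $(F,G)$, the first $n$ vectors of the second list can be prescribed freely.

**Theorem 2.** For all $n\ge1$ and $m\ge1$, system (2) is rapidly stabilizable for generic $(A,B,F,G)$. If $m=1$, and $n$ is odd or $n=2$, then Assumption 1 is sufficient.

The proof needs two lemmas. With $a$ as in (5), define
$$
H_{r,t}=\{h\in\mathcal P_{n-1-r}:\ a(h)\in\mathcal P_{n-t}\}.
$$
By (5), $h\in H_{r,t}$ exactly when $c\,h(F)$ annihilates the first $r$ vectors of the first list and the first $t$ vectors of the second. Assumption 1 thus gives
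$$
\dim H_{r,t}=n-r-t\qquad(r+t\le n).
$$
Call a subspace $H$ *good* if $\inf\lambda(H,P)=-\infty$, the infimum being over the regular $P$ of degree $\dim H$. The zero space is good.

**Lemma 5.** Suppose that Assumption 1 holds and that $H_{k+1,k}$ is good for some $k\ge0$ with $2k+1\le n$. Then (2) is rapidly stabilizable.

*Proof:* We first show that, for $2k+3\le n$, if $H''=H_{k+2,k+1}$ is good then so is $H=H_{k+1,k}$. Put $D=n-k-2$, and consider on $H$ the functionals
$$
\ell_1(h)=[s^D]h,\qquad \ell_2(h)=[s^{D+2}]a(h).
$$
Then $H':=H_{k+1,k+1}=\ker\ell_2$ and $H''=\ker\ell_1\cap\ker\ell_2$.

Given $\beta$, choose $P''$ with $\lambda(H'',P'')<-\beta$. Since $\dim H_{k+3,k}=\dim H''$, we may perturb $P''$ so that it is also regular for $H_{k+3,k}$.

The elements of $H$ divisible by $P''$ form a plane complementary to $H''$. Let $h_1,h_2$ be its basis dual to $\ell_1,\ell_2$. Then $h_1\in H'$ has degree $D$. The polynomial $h_2$ has degree exactly $D-1$, since otherwise it would lie in $H_{k+3,k}$.

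Let $P'=(s-\mu')P''$. By Lemma 3(1), $\lambda(H',P')<-\beta$ for all large $|\mu'|$, *of either sign*. The monic element of $H$ divisible by $P'$ is
$$
h_*=h_1+\theta h_2,\qquad \theta=-h_1(\mu')/h_2(\mu'),
$$
and $\ell_2(h_*)=\theta$. The ratio $\theta/\mu'$ has a nonzero limit as $|\mu'|\to\infty$, so we can choose $\mu'$ with $\theta\le-2$. Lemma 3(2) then gives a $P$ with $\lambda(H,P)<-\beta$.

By descending induction, $H_{1,0}=\mathcal P_{n-2}$ is good. Lemma 3(1), with $D=n-1$, shows that $\mathcal P_{n-1}$ is good. Lemma 2 completes the proof. □

**Lemma 6.** Let $D\ge3$ be odd. A generic three-dimensional $H\subset\mathcal P_D$, with a generic linear map $a:H\to\mathcal P_{D+2}$, is good.

*Proof:* Let $\mathbf h$ be a column of three polynomials forming a basis of $H$, and let $\mathbf a=a(\mathbf h)$. For a monic cubic $P$, use the coordinates $\varphi(1),\varphi(s),\varphi(s^2)$ on $V_P$. Let $E$ and $M$ be the matrices of $\varphi\mapsto\varphi(\mathbf h)$ and $\varphi\mapsto\varphi(\mathbf a)$. Define polynomials in the coefficients of $P$ by
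$$
f_0=\det E,\qquad f_{1+i}=\operatorname{tr}\big(F_P^{\,i}\operatorname{adj}(E)M\big),\quad i=0,1,2. \tag{10}
$$
Then $P$ is regular exactly when $f_0\ne0$, and in that case the drift matrix is $\operatorname{adj}(E)M/f_0$.

By Lemma 7 in Appendix B, there is generically a real $P_*$ at which $f_0=f_1=f_2=0$ and $f_3\ne0$, and near which $(f_0,f_1,f_2)$ are local coordinates. On the surface $f_0=0$ near $P_*$, the matrix $\operatorname{adj}(E)M$ has rank one. Write it as $bc$, with a column $b$ and a row $c$ that vary continuously. For fixed $(f_1,f_2)$, as $f_0\to0$, the drift and diffusion matrices are
$$
\frac{bc}{f_0}+A_1+O(f_0),\qquad F_1+O(f_0).
$$
Here $A_1$ and $F_1$ are continuous in $(f_1,f_2)$, and $cF_1^ib=f_{1+i}$ on the surface.

Fix $f_1\ne0$ and $f_2$, and let $f_0\to0$ with $f_0f_1<0$. Write $\varphi=z+\varepsilon b$ with $z\in\ker c$. The only unbounded coefficient is the term $f_1/f_0$ in the drift of $\varepsilon$. By Lemma 1(2), the upper limit of the exponent is at most the exponent of $(A_1,F_1)$ compressed to $\ker c$ along $b$. It remains to make the latter tend to $-\infty$.

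The vectors $b,F_1b,F_1^2b$ are independent near $P_*$, because at $P_*$ the matrix $(cF_1^{i+j}b)_{i,j=0}^2$ has determinant $-f_3^3$. Write $z=ub+xF_1b+yF_1^2b$. Modulo $b$, the compressed equation has the form (7), and the constraint $cz=0$ is the feedback
$$
u=-(f_3y+f_2x)/f_1 .
$$
Let $\theta$ be the $F_1^2b$-component of $A_1b$ at $P_*$, and take $k_1,k_2$ from Lemma 4. Choose
$$
f_1=-\frac{f_3(P_*)}{\rho^2k_1},\qquad f_2=-\rho k_2f_1 .
$$
Both tend to zero as $\rho\to\infty$, and Lemma 4 applies. □

*Proof of Theorem 2:* Using only the first input, we may take $m=1$. Let Assumption 1 hold.

If $n$ is odd, apply Lemma 5 with $k=(n-1)/2$, for which $H_{k+1,k}=\{0\}$.

If $n=2$, system (2) has the form (7) in the basis $G,FG$, and Lemma 4 applies.

For the remaining cases, note that for controllable $(F,G)$ the map $(A,B)\mapsto a$ in (5) is a linear isomorphism onto the linear maps $\mathcal P_{n-1}\to\mathcal P_n$. It depends rationally on $(F,G)$. With $D=n-k-2$, the space $H=H_{k+1,k}$ is the common kernel in $\mathcal P_D$ of the $k$ highest coefficients of $a$. These functionals and the lower coefficients of $a$ can all be prescribed independently. So every subspace $H\subset\mathcal P_D$ of dimension $n-2k-1$ occurs, together with every linear map $H\to\mathcal P_{D+2}$. A generic property of such pairs therefore holds for generic $(A,B,F,G)$.

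If $n\equiv0\pmod4$, take $k=n/2-1$. Generically, $H$ is spanned by a polynomial $h$ of odd degree $n/2-1$ that is coprime to $a(h)$. Then
$$
\lambda(H,s-\mu)=\frac{a(h)(\mu)}{h(\mu)}-\frac{\mu^2}2
$$
tends to $-\infty$ on one side of a real root of $h$ of odd multiplicity. Thus $H$ is good.

If $n\equiv2\pmod 4$ and $n\ge6$, take $k=n/2-2$. Then $\dim H=3$ and $D=n/2$ is odd, so $H$ is generically good by Lemma 6.

In both cases Lemma 5 completes the proof. □

The conclusion extends to the classical case in which the input cannot alter the noise.

**Corollary 2.** Let $G=0$. For all $n,m\ge1$ and generic $(A,B,F)$, system (2) is rapidly stabilizable.

*Proof:* Take $m=1$. The case $n=1$ is immediate. Otherwise use coordinates $(z,v)$ in the basis $e_1,\dots,e_{n-1},B$. The equation for $z$ is a generic system (2) of dimension $n-1$ with input $v$. Choose $v=Kz$ by Theorem 2, set $u=-\Lambda(v-Kz)$, and apply Lemma 1(2) with $\varepsilon=v-Kz$. □

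**Remark 2.** An equilibrium of a smooth Itô equation is asymptotically stable in probability if its linearization has a negative exponent [11, Theorem 7.1]. Linear feedback therefore locally stabilizes, in this sense, every smooth nonlinear system whose linearization is covered by Theorem 1, Theorem 2 or Corollary 2.

**Remark 3.** Theorem 2 fails with three independent Brownian motions. Let $m=1$ and $n\ge3$, and let the noise be $\sum_{i=1}^3(F_ix+G_iu)\,dW^i$ with linearly independent $G_i$. Choose coordinates in which the $G_i$ are orthonormal. The drift of $\log|x|$ is then quadratic in $u/|x|$, with leading coefficient at least $1/2$ and the other coefficients bounded. The exponent is thus bounded below uniformly in $K$.

## V. Stable reduced-order models

Let (2) have one input and the output $y_t=Cx_t$. Let it be driven by the signal generator
$$
d\omega_t=S\omega_t\,dt+J\omega_t\,dW_t,\qquad u_t=L\omega_t,\qquad\omega_t\in\mathbb R^\nu .
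$$
The family of models in [3, Proposition 2] is
$$
\begin{aligned}
d\tilde x_t&=\big((S-\tilde BL)\tilde x_t+\tilde Bu_t\big)dt+\big((J-\tilde GL)\tilde x_t+\tilde Gu_t\big)dW_t,\\
\tilde y_t&=C\mathcal X_t\tilde x_t ,
\end{aligned} \tag{11}
$$
where $\tilde B,\tilde G\in\mathbb R^\nu$ are free and $\mathcal X_t$ solves
$$
d\mathcal X=\big(A\mathcal X-\mathcal X(S-J^2)-F\mathcal XJ+BL-GLJ\big)dt+(F\mathcal X-\mathcal XJ+GL)\,dW. \tag{12}
$$

**Theorem 3.** Suppose that $(J,L)$ is observable. For every $S$ and every $\beta$ there exist constant $\tilde B,\tilde G$ such that
$$
\lambda(S-\tilde BL,J-\tilde GL)<-\beta .
$$
If $\lambda(A,F)<0$ and $\beta$ is large enough, the corresponding model (11) satisfies, for all initial conditions,
$$
\limsup_{t\to\infty}\frac1t\log|y_t-\tilde y_t|\le\lambda(A,F)<0\qquad\text{almost surely}.
$$

*Proof:* Apply Theorem 1 to the quadruple $(S^\top,[L^\top\ 0],J^\top,[0\ L^\top])$ and transpose. This gives the first claim.

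By the product rule, $z_t=x_t-\mathcal X_t\omega_t$ satisfies $dz=Az\,dt+Fz\,dW$, as in [3, Theorem 1]. The difference $\omega_t-\tilde x_t$ solves the homogeneous equation with matrices $S-\tilde BL$ and $J-\tilde GL$. By (12), the pair $(\mathcal X_t,1)$ solves a linear equation with constant coefficients. Its exponent $\lambda_{\mathcal X}$ is finite and does not depend on the gains. Since
$$
y_t-\tilde y_t=Cz_t+C\mathcal X_t(\omega_t-\tilde x_t),
$$
any $\beta\ge\lambda_{\mathcal X}-\lambda(A,F)$ suffices. □

Theorem 3 needs no assumption on the Lyapunov exponents of the generator. Its hypothesis cannot be weakened to joint observability through $S$ and $J$.

**Example 2.** Let $\nu=5$, $u=\omega_1$, and
$$
d\omega_1=\omega_2\,dt+\omega_3\,dW,\qquad d\omega_3=\omega_4\,dt+\omega_5\,dW,\qquad d\omega_2=d\omega_4=d\omega_5=0 .
$$
The fundamental matrix and its inverse grow at most polynomially, so all Lyapunov exponents are zero, as required in [3, Assumption 2]. The rows $L,LS,LJ,LJS,LJ^2$ form a basis.

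For any $\tilde B,\tilde G$, there is a nonzero row $w$, supported on the entries $2,4,5$, with $w\tilde B=w\tilde G=0$. Then $w\tilde x_t$ is constant. No member of the family (11) is asymptotically stable.

## VI. Conclusions

We have shown that a generic linear Itô system with one Brownian motion can be given any almost sure decay rate by a constant gain, even when no gain stabilizes it in mean square. We have also shown that observability of $(J,L)$ guarantees convergent models in the moment matching family of [3].

The results are existence theorems. They give no bound on the size of the gains, they do not assign the individual Lyapunov exponents, and they do not reduce the cost of computing $\mathcal X_t$. It remains open whether controllability of $(F,G)$ alone implies rapid stabilizability for $n\ge3$. By Corollary 1, it does once one auxiliary state is allowed.

## Appendix

### A. Proof of Lemma 1

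If $z$ has dimension zero, the exponent is $l-g^2/2\to-\infty$. Otherwise fix $T$ and a deterministic initial state. We prove the following.

- (a) $\mathbb E(|z_T|+|\varepsilon_T|)^{1/2}$ is bounded, and $\int_0^T|z|^2dt$ is bounded in probability.
- (b) $\varepsilon_T$, $\int_0^T|v\varepsilon|\,dt$ and $\int_0^T\varepsilon^2dt$ tend to zero in probability.

These statements imply the lemma. Let $\Phi$ be the fundamental matrix of $(A_0,F_0)$. Put $p_0=(\hat A-A_0)z+v\varepsilon$ and $p_1=(\hat F-F_0)z+f\varepsilon$. Variation of constants gives
$$
z_T=\Phi_T\Big(z_0+\int_0^T\Phi_t^{-1}(p_0-F_0p_1)\,dt+\int_0^T\Phi_t^{-1}p_1\,dW\Big)\to\Phi_Tz_0
$$
in probability. So the fundamental matrix $\Psi_T$ of (3) tends to $\operatorname{diag}(\Phi_T,0)$ in probability. By (a), $\log^+\|\Psi_T\|$ is uniformly integrable. Hence $\limsup\mathbb E\log\|\Psi_T\|\le\mathbb E\log\|\Phi_T\|$, and (1) gives the claim.

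Below, $C$ denotes constants that do not depend on the index of the sequence.

*Case 1.* Put $\sigma=g\varepsilon$. For $\tau\le1$, let
$$
Y=\sup_{t\le\tau}(|z_t|+|\varepsilon_t|),\qquad Q=\Big(\int_0^\tau\sigma^2dt\Big)^{1/2},\qquad \Gamma_t=|\varepsilon_0|+\int_0^t|qz+l\varepsilon|\,ds .
$$
Then $\Gamma_\tau\le|\varepsilon_0|+C\tau^{1/2}(Y+Q)$.

Apply Itô's formula to $(\varepsilon^2+\delta^2)^{1/2}$ and let $\delta\to0$. The second-order term is at most $g^2\delta/2$, so we obtain
$$
0\le|\varepsilon_t|\le\Gamma_t+N_t,\qquad N_t=\int_0^tg|\varepsilon|\,dW,\qquad\langle N\rangle_\tau=Q^2 .
$$
The nonnegative process $\Gamma+N$ has the same expectation as the continuous increasing process $\Gamma$ at bounded stopping times. Lenglart's inequality [21, Proposition IV.4.7] therefore gives
$$
\mathbb E\sup_{t\le\tau}(\Gamma_t+N_t)^{1/2}\le3\,\mathbb E\,\Gamma_\tau^{1/2}.
$$
Together with the Burkholder–Davis–Gundy inequalities, this yields
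$$
\mathbb E\sup_{t\le\tau}|\varepsilon_t|^{1/2}+\mathbb E\,Q^{1/2}\le C\,\mathbb E\,\Gamma_\tau^{1/2}.
$$
The drift of $z$ has integral at most $C\tau^{1/2}(Y+Q)$, and its martingale part has quadratic variation at most $C\tau Y^2$. Consequently
$$
\mathbb E(Y+Q)^{1/2}\le C(|z_0|+|\varepsilon_0|)^{1/2}+C\tau^{1/4}\,\mathbb E(Y+Q)^{1/2}.
$$
The left side is finite for each index. Fix $\tau$ with $C\tau^{1/4}\le\frac12$, absorb the last term, and iterate using the Markov property. This bounds $\mathbb E(Y+Q)^{1/2}$ with $\tau$ replaced by $T$, and proves (a).

For (b), write
$$
\varepsilon_t=\mathcal E_{0,t}\,\varepsilon_0+\int_0^t\mathcal E_{s,t}\,qz_s\,ds,\qquad \mathcal E_{s,t}=e^{g(W_t-W_s)+(l-g^2/2)(t-s)} .
$$
Eventually $l\le g^2/4$. By time reversal and scaling, $\int_0^t\mathcal E_{s,t}\,ds$ is then stochastically dominated by $g^{-2}\int_0^\infty e^{W_s-s/4}ds$, and the last integral is almost surely finite. Also $g\,\mathcal E_{0,t}\to0$ almost surely. Since $\sup_{t\le T}|z_t|$ is bounded in probability, $\sigma_t\to0$ in probability for each $t>0$.

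For every $R>0$,
$$
\int_0^T|\sigma|\,dt\le\int_0^T\min(|\sigma|,R)\,dt+\frac1R\int_0^T\sigma^2dt .
$$
The first term tends to zero in mean, and the last integral is bounded in probability. Hence $\int_0^T|\sigma|\,dt\to0$ in probability. Since $|v\varepsilon|\le C|\sigma|$ and $\varepsilon=\sigma/g$, (b) follows.

*Case 2.* Young's inequality bounds the drift of $\varepsilon^2$ by
$$
\big(-2+\tfrac14+\tfrac32\big)|l|\,\varepsilon^2+\Big(\frac{4|q|^2}{|l|}+3|r|^2\Big)|z|^2\le-\frac{|l|}4\varepsilon^2+C|z|^2 .
$$
The drift of $|z|^2$ is at most $C(|z|^2+\varepsilon^2)$. By Gronwall's lemma, $\mathbb E(|z_t|^2+\varepsilon_t^2)$ is bounded on $[0,T]$. It follows that $\mathbb E\,\varepsilon_t^2\le e^{-|l|t/4}\varepsilon_0^2+C/|l|$. These two bounds give (a) and (b). □

### B. A real solution by parity

**Lemma 7.** Let $D\ge3$ be odd. For generic $(\mathbf h,\mathbf a)\in\mathcal P_D^3\times\mathcal P_{D+2}^3$, the polynomials $f_0,f_1,f_2$ in (10) have a real common zero at which their Jacobian is invertible and $f_3\neq0$.

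*Proof:* We work over $\mathbb C$. We show that, generically, all common zeros have the two stated properties and their number is odd. Nonreal zeros occur in conjugate pairs, so this suffices.

*Step 1: generically, $f_3\ne0$ at every common zero.* For each $P$, the linear maps $\mathbf h\mapsto E$ and $\mathbf a\mapsto M$ are onto. Matrices of rank at most one have codimension four, while $P$ has three parameters. So generically $\operatorname{rank}E\ge2$ for all $P$.

Where $f_0=0$, we then have $\operatorname{adj}E=\varphi_0w$, with $\varphi_0(\mathbf h)=0$ and with a row $w\ne0$ such that $P$ divides $w\mathbf h$. Moreover
$$
f_{1+i}=\varphi_0(s^i\,w\mathbf a). \tag{13}
$$
Suppose that $f_1=f_2=f_3=0$. Let $Q$ be the monic generator of the largest ideal contained in $\ker\varphi_0$. It divides $P$ and has degree $d\in\{1,2,3\}$. By (13), $Q$ divides $w\mathbf a$.

For fixed $(Q,\varphi_0,w)$, the conditions $\varphi_0(\mathbf h)=0$ and $Q\mid w\mathbf h$ are $d+2$ independent linear conditions on $\mathbf h$. The condition $Q\mid w\mathbf a$ adds $d$ conditions on $\mathbf a$. With $\varphi_0\in V_Q$ and $w$ taken up to scale, the triple $(Q,\varphi_0,w)$ has only $d+(d-1)+2<2d+2$ parameters. This case therefore does not occur for generic data.

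*Step 2: generically, every common zero is simple.* Consider a common zero with $f_3\ne0$. There $E$ has rank two, so the derivative of $f_0$ with respect to $\mathbf h$ is nonzero. As in Lemma 6, the vectors $\varphi_0,F_P\varphi_0,F_P^2\varphi_0$ are independent. By (13), $\mathbf a\mapsto(f_1,f_2)$ is onto, while $f_0$ does not depend on $\mathbf a$. Thus $(f_0,f_1,f_2)$ is a submersion in $(P,\mathbf h,\mathbf a)$ at such points. By the algebraic Sard theorem, for generic data its Jacobian in $P$ is invertible at each of them.

*Step 3: degrees.* Let $P=s^3-e_1s^2+e_2s-e_3$ have roots $\mu_1,\mu_2,\mu_3$. The vector
$$
\mathbf n(\mu_1,\mu_2)=\frac{\mathbf h(\mu_1)\times\mathbf h(\mu_2)}{\mu_2-\mu_1}
$$
is a symmetric polynomial of degree at most $D-1$ in each variable. Put
$$
T_3=\frac{\mathbf n(\mu_1,\mu_2)\cdot\mathbf a(\mu_3)}{(\mu_3-\mu_1)(\mu_3-\mu_2)},
$$
and define $T_1,T_2$ by permuting the roots. Cramer's rule in the basis $\mathrm{ev}_{\mu_i}$ gives
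$$
f_0=\frac{\mathbf n(\mu_1,\mu_2)\cdot\mathbf h(\mu_3)}{(\mu_3-\mu_1)(\mu_3-\mu_2)},\qquad f_1=\sum_iT_i,\qquad f_2=\sum_i\mu_iT_i .
$$
Let $g_1=e_1f_1-f_2$ and $g_2=e_1g_1-e_2f_1$. With $\mathbf h_D=[s^D]\mathbf h$ and $\mathbf m=\mathbf h\times\mathbf h_D$, define
$$
\delta=\mathbf n\cdot\mathbf h_D,\qquad\tau=\mathbf n\cdot[s^{D+2}]\mathbf a,\qquad
\sigma=\frac{\mathbf m(\mu_1)\cdot\mathbf a(\mu_2)-\mathbf m(\mu_2)\cdot\mathbf a(\mu_1)}{\mu_1-\mu_2}.
$$
Letting $\mu_3\to\infty$ gives the following table.

| Polynomial | Degree bound $d$ in $\mu_3$ | Coefficient of $\mu_3^d$ |
|---|---|---|
| $f_0$ | $D-2$ | $\delta$ |
| $f_1$ | $D$ | $\tau$ |
| $g_1$ | $D$ | $(\mu_1+\mu_2)\tau$ |
| $g_2$ | $D$ | $(\mu_1^2+\mu_1\mu_2+\mu_2^2)\tau+\sigma$ |

A symmetric polynomial of degree at most $d$ in each root has total degree at most $d$ in $e_1,e_2,e_3$. Homogenize it to degree $d$ with a variable $e_0$. Its value at $(e_0,e_1,e_2,e_3)=(0,1,\mu_1+\mu_2,\mu_1\mu_2)$ is then its coefficient of $\mu_3^d$.

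On the plane $e_0=0$, regard $\delta$ and $\tau$ as forms of degrees $D-2$ and $D-1$ in $(e_1,e_2,e_3)$. On that plane,
$$
f_0=\delta,\qquad f_1=e_1\tau,\qquad g_1=e_2\tau . \tag{14}
$$
On the whole projective space, $e_1g_1-e_2f_1=e_0g_2$.

*Step 4: zeros at infinity.* We claim that, generically, $\delta(0,0,1)\ne0$ and the forms $\delta,\tau,e_1g_2$ have no common zero on the plane $e_0=0$. Both conditions are Zariski open, so one example suffices. Take
$$
\mathbf h=(s^D,\ s^{D-1},\ s^{D-2}+1)^\top,\qquad\mathbf a=(0,\ s,\ s^{D+2})^\top .
$$
Then $\tau=-e_3^{D-1}$, $\delta|_{e_3=0}=-e_2^{D-2}$ and $\delta(0,0,1)=-1$. The only common zero of $\delta$ and $\tau$ is $\mu_1=\mu_2=0$, where $e_1=1$ and $g_2=\sigma=-1$. This proves the claim.

By (14), the common zeros of $f_0,f_1,g_1$ at infinity are therefore those of $\delta$ and $\tau$. There are finitely many, since none lies on the line $e_1=0$. At each of them $e_1$ and $g_2$ are units, so the local ideals satisfy
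$$
(f_0,f_1,g_1)=(f_0,f_1,e_0)=(e_0,\delta,\tau).
$$
By Bézout's theorem in the plane, their multiplicities add up to $(D-2)(D-1)$.

The affine common zeros of $f_0,f_1,g_1$ are those of $f_0,f_1,f_2$, and they are simple by Steps 1 and 2. By Bézout's theorem in projective three-space, their number is
$$
(D-2)D^2-(D-2)(D-1)=(D-2)(D^2-D+1),
$$
which is odd. □

## References

[1] W. M. Wonham, "On pole assignment in multi-input controllable linear systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[2] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] G. Scarciotti and A. R. Teel, "On moment matching for stochastic systems," *IEEE Trans. Autom. Control*, vol. 67, 2022; arXiv:2105.01680.

[4] A. Mellone and G. Scarciotti, "Output regulation of linear stochastic systems," *IEEE Trans. Autom. Control*, vol. 67, 2022; arXiv:2104.11675.

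[5] W. M. Wonham, "Optimal stationary control of a linear system with state-dependent noise," *SIAM J. Control*, vol. 5, 1967.

[6] J. L. Willems and J. C. Willems, "Feedback stabilizability for stochastic systems with state and control dependent noise," *Automatica*, vol. 12, 1976.

[7] W. Zhang and B.-S. Chen, "On stabilizability and exact observability of stochastic systems with their applications," *Automatica*, vol. 40, 2004.

[8] X. Xue, J. Xu, and H. Zhang, "Spectrum assignment of stochastic systems with multiplicative noise," arXiv:2504.02562, 2025.

[9] J. Sun, "Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems," arXiv:2605.28242, 2026.

[10] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.

[11] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

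[12] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[13] X. Mao, "Stochastic stabilization and destabilization," *Systems Control Lett.*, vol. 23, 1994.

[14] A. Barbata, *Filtrage et commande basée sur un observateur pour les systèmes stochastiques*, Ph.D. thesis, Université de Lorraine, 2015.

[15] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," arXiv:1511.06461, 2015.

[16] K. D. Young, P. V. Kokotović, and V. I. Utkin, "A singular perturbation analysis of high-gain feedback systems," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[17] P. A. Fuhrmann, "Algebraic system theory: An analyst's point of view," *J. Franklin Inst.*, vol. 301, 1976.

[18] L. Arnold, *Random Dynamical Systems*. Springer, 1998.

[19] P. Imkeller and C. Lederer, "Some formulas for Lyapunov exponents and rotation numbers in two dimensions and the stability of the harmonic oscillator and the inverted pendulum," *Dynamical Systems*, vol. 16, 2001.

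[20] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[21] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
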